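# A Fluctuation Theory for Elo Dynamics: When Uncapped Ratings Stay Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

The Elo rating system is stochastic gradient descent (SGD) with a constant step size $\eta$. The existing guarantees for large leagues with general schedules require a cap on the ratings, which is not used in practice. Olesker-Taylor and Zanetti asked how to control the largest rating and when the cap can be removed. We answer this using the fact that the covariance of the rating noise equals the Hessian of the loss. Let $n$ be the number of players and $\kappa$ the condition number of that Hessian. If $\eta\sqrt\kappa\log n$ is below an absolute constant, uncapped ratings stay bounded for a time exponential in $1/\eta$. This condition has the optimal order for well-connected schedules, and in general it is optimal up to the factor $\log n$. Indeed, there is a league with bounded skills in which Elo separates two equally strong players by order $\eta\sqrt\kappa$. We also find the exact escape exponent, prove a Gaussian law for the equilibrium, and show that averaged Elo attains the Cramér–Rao bound.

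## 1 Introduction

The Elo system (Elo, 1978) ranks players in chess, in other sports and in online games. After each game it moves rating points from the loser to the winner. The rule is simple, but the resulting Markov chain is nonlinear and has no known explicit stationary law.

Several works have studied Elo under the model of Bradley and Terry (1952). Jabin and Junca (2015) analyzed a continuum version. Aldous (2017) proved convergence to a stationary law and drew attention to the lack of quantitative results. Cortez and Tossounian (2024) bounded the mean equilibrium error by order $\sqrt\eta$ for uniformly random pairings. For fixed $n$ and $\eta\to0$, a Gaussian limit belongs to classical stochastic approximation (Pflug, 1986).

The closest work is that of Olesker-Taylor and Zanetti (2024), who treat large leagues and general schedules. For bounded skills and a schedule with spectral gap $\lambda$, they bound the total squared error by order $\eta/\lambda$ in equilibrium. After averaging over $T$ games, their bound has order $\eta/\lambda+\log^2n/(\lambda^2T)$.

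However, their chain is projected onto a box after every game. They leave open the control of the largest rating without this cap, as well as the shape and bias of the equilibrium. Euclidean estimates are too weak for these questions: since $\lambda=O(1/n)$, the quantity $\eta/\lambda$ is bounded only when $\eta=O(1/n)$.

We approach the problem through an idea from deep learning. Xie, Sato and Sugiyama (2021), following Jastrzębski et al. (2017), take the covariance of SGD noise to be the Hessian divided by the batch size. They argue that the escape exponent is then the barrier height divided by the curvature. For a quadratic valley of half-width $r$ and batch size one, the curvature cancels and their exponent becomes $r^2/\eta$. In Elo, the Hessian encodes the schedule, so the same cancellation suggests that rating fluctuations ignore the schedule. Their derivation uses a diffusion approximation. We prove the cancellation for the discrete nonlinear chain, uniformly in the dimension. Our contributions are:

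- A concentration inequality at scale $\sqrt\eta$ whose constants do not depend on the schedule, the skills, the number of players or the time.
- A sufficient condition for removing the cap, with an example showing that it is necessary up to a factor $\log n$.
- The escape time $\exp((1+o(1))r^2/\eta)$ from a small box of radius $r$ around the true skills.
- A Gaussian equilibrium law with variance $\eta/2$, and an error bound with the optimal leading constant for averaged Elo.

## 2 Rating Noise and Elo Dynamics

We write $|\cdot|$ for the Euclidean norm and $\Pi$ for the projection onto vectors of sum zero. The skills $\rho\in\mathbb R^n$, $n\ge2$, and all rating vectors have sum zero. Throughout, $0<\eta\le1/20$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Elo dynamics.** Let $\sigma(x)=1/(1+e^{-x})$. For a pair $e=(i,j)$, let $b_e$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. Put
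$$\delta_e=b_e\cdot\rho,\qquad p_e=\sigma(\delta_e),\qquad h_e=p_e(1-p_e)=\sigma'(\delta_e).$$
Game $t$ is played by the pair $e_t$, and we abbreviate $b_{e_t}$ to $b_t$, and so on. Let $S_t=1$ if the first player wins and $S_t=0$ otherwise. The ratings follow
$$X_{t+1}=X_t+\eta\big(S_t-\sigma(b_t\cdot X_t)\big)b_t. \tag{1}$$
We call $(e_t)$ the schedule. A star, as in $\mathbb E_*$, means conditioning on the whole schedule.

**Rating noise analysis.** Equation (1) is SGD on the logistic loss. At $\rho$, its noise is $\xi_tb_t$ with $\xi_t=S_t-p_t$. If $S_t$ has mean $p_t$, the noise covariance is $h_tb_tb_t^\top$, which is also the Hessian of that game's loss. Put
$$m_t=\eta h_t\le\eta/4,\qquad A_t=I-m_tb_tb_t^\top,\qquad P_t=A_{t-1}\cdots A_0.$$
The linearized error is given by $Z_0=0$ and $Z_{t+1}=A_tZ_t+\eta\xi_tb_t$. The equality of covariance and Hessian becomes
$$\operatorname{Cov}_*(\eta\xi_tb_t)=\frac{\eta}{2(1-m_t)}\,(I-A_t^2). \tag{2}$$
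Each game therefore adds noise only in the direction that it contracts, and in proportion to the contraction.

**The clipped chain.** Fix $\varepsilon\in[\eta,1/4]$, and let $[s]_\varepsilon$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $s$. Define
$$\psi_e(y)=\frac1{h_e}\int_0^y\sigma'(\delta_e+[s]_\varepsilon)\,ds,\qquad N_e(y)=\psi_e(y)-y.$$
Since $|(\log\sigma')'|\le1$,
$$N_e(0)=N_e'(0)=0,\qquad |N_e'|\le2\varepsilon\le\tfrac12,\qquad N_e'\text{ is 2-Lipschitz}. \tag{3}$$
The clipped chain is given by $U_0=0$ and
$$U_{t+1}=U_t+\eta\big(\xi_t-h_t\psi_t(b_t\cdot U_t)\big)b_t.$$
It is only a proof device. If $X_0=\rho$, then $X_t-\rho=U_t$ up to and including the first time that $|b_t\cdot U_t|>\varepsilon$. We set $\mu_t=\mathbb E_*U_t$ and define $W_t$ by
$$U_t=\mu_t+Z_t+W_t.$$
The three terms are the bias, the linear fluctuation and the nonlinear fluctuation.

## 3 Elo Fluctuation Theory

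**Assumption 1 (Bradley–Terry results).** Given the schedule, the $S_t$ are independent with means $p_t$.

**Assumption 2 (Random schedule).** The pairs $e_t$ are independent with a common law $q$, whose support is a connected graph on the players.

Under Assumption 2, the Hessian of the expected loss at $\rho$ is $H=\sum_eq_eh_eb_eb_e^\top$. Let $\lambda$ be its smallest nonzero eigenvalue and $H^+$ its pseudoinverse. Put
$$D=\max_iH_{ii},\qquad \kappa=D/\lambda,\qquad \Delta=\eta\sqrt\kappa\log n,\qquad \Lambda=\log\frac1{\eta\lambda}.$$
Within a factor two, $\kappa$ is the condition number of $H$ on vectors of sum zero. From $(n-1)\lambda\le\operatorname{tr}H\le\min(1/2,nD)$ we get $\lambda\le1/n$ and $\kappa\ge1/2$.

**Assumption 3 (Low temperature).** Along a sequence of leagues, $n\to\infty$, $\eta\Lambda\to0$ and $\Delta\to0$.

**Fluctuations.** The first theorem is the main tool. All proofs are in Appendix A.

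**Theorem 3.1 (Fluctuations Ignore the Schedule).** *Let Assumption 1 hold. For every schedule, time $t$, unit vector $\theta$ and $x>0$:*

*(a)* $\ \frac\eta2(I-P_tP_t^\top)\preceq\operatorname{Cov}_*Z_t\preceq\frac{\eta}{2(1-\eta/4)}(I-P_tP_t^\top)$.

*(b)* $\ \operatorname{Var}_*(\theta\cdot U_t)\le8\eta$ *and* $\mathbb P_*(|\theta\cdot(U_t-\mu_t)|>x)\le2e^{-c\min(x^2,\,x)/\eta}$.

*(c)* $\ \operatorname{Var}_*(\theta\cdot W_t)\le400\varepsilon^2\eta$ *and* $\mathbb P_*(|\theta\cdot W_t|>x)\le2e^{-c\min(x^2/\varepsilon^2,\,x)/\eta}$.

**The largest rating.** All remaining results concern the actual chain (1), with no cap and no clipping.

**Theorem 3.2 (Uncapped Ratings Stay Bounded).** *Let Assumptions 1 and 2 hold, and let $C\Delta\le r\le1/8$. For every $X_0$ and $T\ge1$,*
$$\mathbb P\Big(\max_{t\le T}\|X_t-\rho\|_\infty>\|X_0-\rho\|_\infty+r\Big)\le4nT\,e^{-cr^2/\eta}.$$
*In the other direction, and with no condition on $\Delta$, suppose $\|\rho\|_\infty\le M$. Then the exit time from $[-R,R]^n$ has mean at most $ne^{C(R,M)/\eta}$.*

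For example, let $X_0=0$ and $\|\rho\|_\infty\le M$, and fix $A>1$. If $\eta\le c(A)/(\sqrt\kappa\log n)$, then with probability tending to one no rating exceeds $2M+1/8$ in absolute value during $n^A$ games. A cap at that level never acts. If instead $\eta\log n\to\infty$, every fixed cap is reached within $n^{1+o(1)}$ games on average.

**Theorem 3.3 (Elo Escapes a Box).** *Let Assumptions 1–3 hold, with $r\to0$, $\Delta=o(r)$ and $\eta\Lambda=o(r^2)$. Let $X_0=\rho$, and let $\tau$ be the first time that $\|X_t-\rho\|_\infty>r$. Then*
$$\mathbb E\tau=\exp\Big((1+o(1))\frac{r^2}{\eta}\Big),$$
*and $(\eta/r^2)\log\tau\to1$ in probability.*

**A ratchet.** The dependence on $\kappa$ cannot be removed. Consider a ladder of $n\equiv1\pmod 3$ players in which only the pairs $(k,k+1)$ meet. Let the skill differences $\delta_k=\rho_k-\rho_{k+1}$ repeat the pattern $1,1,-2$, and take $q_k$ proportional to $1/h_k$. Then $\|\rho\|_\infty\le2$, $\rho_1=\rho_n$, $q_k\asymp1/n$ and $\kappa\asymp n^2$. Let $\beta$ be the vector of sum zero with
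$$\beta_k-\beta_{k+1}=\tfrac12\tanh(\delta_k/2).$$

**Theorem 3.4 (Bounded Skills, Unbounded Ratings).** *On this ladder, let Assumptions 1 and 2 hold, with $n\to\infty$, $\eta\ge n^{-2}$ and $\eta\log^4n\to0$. Let $X_0=0$ and fix $A>6$. With probability tending to one,*
$$\|X_t-\rho-\eta\beta\|_\infty\le o(\eta n)+C(A)\sqrt{\eta\log n}\qquad\text{for all }n^6\le t\le n^A.$$
*The same estimate holds with probability tending to one under any stationary law.*

Here $\beta_1-\beta_n=\frac{n-1}6(2\tanh\frac12-\tanh1)>0.027(n-1)$. So if $\eta n\to\infty$, the equally strong players $1$ and $n$ are rated order $\eta\sqrt\kappa\to\infty$ apart.

**Equilibrium and averaging.** A stationary law exists by Lemma A.3.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $X$ have a stationary law. With probability tending to one,*
$$\|X-\rho\|_\infty\le(1+o(1))\sqrt{\eta\log n}+C\Delta.$$
*If also $\Delta=o(\sqrt\eta)$, then the errors of any fixed number of distinct players, divided by $\sqrt{\eta/2}$, converge in law to independent standard Gaussians.*

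**Proposition 2.** *Let Assumptions 1–3 hold and $\|X_0-\rho\|_\infty\le M$. Suppose that $T\ge2$, $\eta\log T\to0$ and $24(1+M)\log T/(\eta\lambda)\le t_0\le T$. Let $\bar X$ be the average of $X_t$ over $t_0\le t<t_0+T$. There are events $\mathcal E$, with probability tending to one, such that*
$$\mathbb E\big[|\bar X-\rho|^2;\mathcal E\big]^{1/2}\le(1+o(1))\sqrt{\operatorname{tr}H^+/T}+C\eta\sqrt{n\kappa}.$$

The Fisher information of one game is $H$, so $\operatorname{tr}H^+/T$ is the Cramér–Rao bound for $T$ games.

## 4 Analysis of Examples

In this section the skills are bounded by a constant.

**Uniform play on a complete graph or a regular expander.** Here $\kappa\asymp1$ and $\lambda\asymp1/n$. By Theorem 3.2, the threshold for bounded ratings over $n^A$ games is $\eta\asymp1/\log n$.

Now let $T$ be polynomial in $n$ with $T/(n\log^2n)\to\infty$. Take $\eta=\omega n\log n/T$, where $\omega\to\infty$ slowly enough. Proposition 2 applies with $t_0=o(T)$, and its second term is negligible because $\operatorname{tr}H^+\asymp n^2$. Averaged Elo thus attains the Cramér–Rao bound once each player has had slightly more than $\log^2n$ games.

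**Uniform play on a two-dimensional torus.** Here $\kappa\asymp n$ and $\lambda\asymp n^{-2}$. Theorem 3.2 allows $\eta$ of order $1/(\sqrt n\log n)$. The Euclidean estimate $\eta/\lambda$ is bounded only for $\eta=O(n^{-2})$.

## 5 Discussion

**Connectivity governs the bias.** A weakly connected direction relaxes slowly, but by (2) it also receives little noise. In the regime studied here, the schedule affects the relaxation time and the bias, but not the leading variance.

**The source of the ratchet.** The curvature of $\sigma$ turns fluctuations into a drift, which stretches each skill gap $\delta$ on the ladder by $\frac\eta2\tanh(\delta/2)$. This is not additive in $\delta$, so two small steps and one large step back leave a remainder. The effect resembles the noise-driven transport of Büttiker (1987).

**Earlier techniques.** The linear telescoping behind Theorem 3.1(a) is familiar from load balancing (Sauerwald and Sun, 2012). The energy inequality (5) below is the one used for the LMS filter (Hassibi, Sayed and Kailath, 1996). Lemma A.2 is an entropy estimate of the type proved by Bobkov and Ledoux (1998). The exponential potential in Lemma A.4 is in the spirit of Peres, Talwar and Wieder (2015). Proposition 2 uses the decomposition of Polyak and Juditsky (1992). To our knowledge, the main new ingredient is the induction in Appendix A.2, which bounds the combined influence of all game results on the nonlinear chain.

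**Limitations.** For general $\kappa$, a factor $\log n$ separates Theorems 3.2 and 3.4. We do not describe the equilibrium for fixed $\eta$ as $n\to\infty$. Assumption 1 excludes changing skills, and also pairings chosen from the current ratings.

## 6 Conclusion

The noise covariance of Elo equals its Hessian, and this fixes the scale of rating fluctuations at $\sqrt{\eta/2}$. The cap can therefore be removed when $\eta\sqrt\kappa\log n$ is small. When $\eta\sqrt\kappa$ is large, the ratings can diverge even though the skills are bounded.

## Appendix A: Proofs

Auxiliary symbols are local to each proof. We use three standard results.

- **Freedman's inequality** (1975). A martingale started at zero, with increments bounded by $a$ and total conditional variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2ax/3))$.
- **Kolmogorov's lower bound** (Ledoux and Talagrand, 1991, Lemma 8.1). Let $Y$ have variance $v$ and be a sum of independent centered variables bounded by $a$. If $x^2/v\to\infty$ and $ax/v\to0$ with $x>0$, then $\mathbb P(Y>x)\ge\exp(-(1+o(1))x^2/(2v))$.
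- **The drift bound** (Glynn and Zeevi, 2008). If a Markov kernel $\mathcal P$ satisfies $\mathcal Pv\le v-f+a$ with finite functions $v,f\ge0$, then $\int f\,d\pi\le a$ for every stationary law $\pi$.

### A.1 Preliminary lemmas

Let $\mathcal E_t$ be the event that Elo started at $\rho$ satisfies $|b_e\cdot(X_s-\rho)|\le1/4$ for all $s\le t$ and all $e$ with $q_e>0$.

**Lemma A.1.** *Run two copies of Elo, of the clipped chain, or of the linear chain, with the same pairs and results. Let $V_t$ be their difference.*

*(i) Both $|V_t|$ and $\|V_t\|_\infty$ are nonincreasing. For the clipped chain, $\sum_tm_t(b_t\cdot V_t)^2\le2|V_0|^2$.*

*(ii) Under Assumptions 1 and 2, the clipped chain satisfies $\mathbb E|V_t|^2\le e^{-\eta\lambda t/2}|V_0|^2$. Also $\mathbb E\|P_t\Pi\|_F^2\le ne^{-\eta\lambda t}$.*

*(iii) Under the same assumptions, for Elo started at $\rho$ and at $x$ with $\|x-\rho\|_\infty\le M$,*
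$$\mathbb E[|V_t|^2;\mathcal E_t]\le nM^2e^{-\eta\lambda t/(2+4M)}.$$

*Proof.* By the mean value theorem, $V_{t+1}=(I-a_tb_tb_t^\top)V_t$ with $0\le a_t\le1/2$. This matrix is doubly stochastic, and
$$|V_{t+1}|^2=|V_t|^2-2a_t(1-a_t)(b_t\cdot V_t)^2\le|V_t|^2-a_t(b_t\cdot V_t)^2.$$
We have $a_t\ge m_t/2$ for the clipped chain and $a_t=m_t$ for the linear chain. This gives (i). Averaging $m_t(b_t\cdot V_t)^2$ over $e_t$ gives $\eta V_t^\top HV_t\ge\eta\lambda|V_t|^2$, which proves (ii).

For (iii), the bound $|(\log\sigma')'|\le1$ implies
$$\frac{\sigma(z+y)-\sigma(z)}y\ge\sigma'(z)\frac{1-e^{-|y|}}{|y|}\ge\frac{\sigma'(z)}{1+|y|}. \tag{4}$$
On $\mathcal E_t$ it follows that $a_t\ge e^{-1/4}m_t/(1+2M)\ge m_t/(2+4M)$. The events $\mathcal E_t$ decrease, and $\mathcal E_t$ is determined before game $t$, so the same averaging applies. ∎

Fix the schedule. For a function $F$ of finitely many results, let $\partial_tF$ be its change when the result of game $t$ is reversed. Put
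$$\Gamma(F)=\Big(\sum_th_t(\partial_tF)^2\Big)^{1/2}.$$
At each sequence of results, $\Gamma$ is a seminorm in $F$.

**Lemma A.2.** *Suppose that $\Gamma(F)^2\le v$ and $\max_t|\partial_tF|\le a$ for all sequences of results. Then $\operatorname{Var}_*F\le v$ and*
$$\mathbb P_*(|F-\mathbb E_*F|>x)\le2e^{-c\min(x^2/v,\,x/a)}.$$

*Proof.* The variance bound is the Efron–Stein inequality. Let $|s|\le1/a$, and let a subscript $t$ denote integration over $S_t$ alone. By Jensen's inequality and the mean value theorem,
$$\operatorname{Ent}_t(e^{sF})\le\operatorname{Cov}_t(e^{sF},sF)=h_t\,\partial_t(e^{sF})\,s\,\partial_tF\le e\,s^2h_t(\partial_tF)^2\,\mathbb E_te^{sF}.$$
Since $(\partial_tF)^2$ does not depend on $S_t$, tensorization gives $\operatorname{Ent}_*(e^{sF})\le evs^2\,\mathbb E_*e^{sF}$. Herbst's argument yields $\log\mathbb E_*e^{s(F-\mathbb E_*F)}\le evs^2$. Now apply Chernoff's bound. ∎

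**Lemma A.3.** *Under Assumptions 1 and 2, Elo has a stationary law. Let $T_*=\lceil(\eta\lambda)^{-3}\rceil$, and suppose that $\eta\to0$ and $\mathbb P(\mathcal E_{T_*})\to1$. Then any stationary copy and the coupled copy started at $\rho$ satisfy $|V_{T_*}|\le\eta$ with probability tending to one.*

*Proof.* Put $u=X_t-\rho$. By (1) and (4),
$$\mathbb E\big[|X_{t+1}-\rho|^2\mid X_t\big]\le|u|^2-2\eta\lambda\frac{|u|^2}{1+2|u|}+2\eta^2.$$
Hence the time-averaged laws are tight. The chain is Feller, so a stationary law exists.

By the drift bound, $|u|^2/(1+2|u|)$ has mean at most $\eta/\lambda$ under any stationary law. Therefore $|u|>1/\lambda$ has probability at most $3\eta$. Apply Lemma A.1(iii) with $M=1/\lambda$ to get
$$\mathbb P(|V_{T_*}|>\eta)\le3\eta+\mathbb P(\mathcal E_{T_*}^c)+\eta^{-2}\lambda^{-3}e^{-1/(5\eta^2\lambda)}\to0.\qquad∎$$

### A.2 Proof of Theorem 3.1

For (a), multiply (2) at time $s$ by $A_{t-1}\cdots A_{s+1}$ on the left and by its transpose on the right. Sum over $s<t$. After bounding the scalar factor by $0\le m_s\le\eta/4$, the sum telescopes to $I-P_tP_t^\top$.

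For (b) and (c), fix a final time $T$ and any sequence of results.

**Step 1: an energy inequality.** Give sequences $(f_s)_{s<T}$ the inner product $\langle f,g\rangle=\sum_sm_sf_sg_s$, with norm $\|\cdot\|$. For an input $f$, solve $u_0=0$ and $u_{s+1}=A_su_s+m_sf_sb_s$. Define linear maps by $(Kf)_s=b_s\cdot u_s$ and $Lf=u_T$. With $z=Kf$, and since $m_s\le1/2$,
$$|u_{s+1}|^2-|u_s|^2=2m_sz_s(f_s-z_s)+2m_s^2(f_s-z_s)^2\le m_s(f_s^2-z_s^2).$$
Summing gives
$$|Lf|^2+\|Kf\|^2\le\|f\|^2. \tag{5}$$

Put $\zeta_s=\xi_s/h_s$, $y_s=b_s\cdot U_s$ and $N(y)_s=N_s(y_s)$. Then
$$Z_T=L\zeta,\qquad U_T=L(\zeta-N(y)),\qquad y=K(\zeta-N(y)).$$
Let $g=L^*\theta$, so that $\|g\|\le1$. We study
$$F=\theta\cdot(Z_T-U_T)=\langle g,N(y)\rangle.$$

**Step 2: reversing one result.** Reversing game $t$ changes $\zeta$ by a sequence $a^t$ whose only nonzero entry is $\pm1/h_t$, at $t$. For every sequence $f$,
$$\sum_th_t\langle f,a^t\rangle^2=\sum_th_t\eta^2f_t^2=\eta\|f\|^2. \tag{6}$$
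In particular $\Gamma(\theta\cdot Z_T)\le\sqrt\eta$.

Let $d^t=\partial_ty$, which vanishes at times $s\le t$. The reversal changes $U_{t+1}$ and $Z_{t+1}$ by $\pm\eta b_t$. Lemma A.1(i), applied from time $t+1$, gives
$$\|d^t\|^2\le4\eta^2,\qquad|\partial_tU_T|\le\sqrt2\,\eta,\qquad|\partial_tZ_T|\le\sqrt2\,\eta. \tag{7}$$

Let $G=\operatorname{diag}(N_s'(y_s))$. By (3), $\|G\|\le2\varepsilon$ and
$$N(y+d^t)-N(y)=Gd^t+Q^t,\qquad|Q^t_s|\le(d^t_s)^2.$$
Thus $d^t=K(a^t-Gd^t-Q^t)$. Equivalently $d^t=J(a^t-Q^t)$, where $J=(I+KG)^{-1}K$ has norm at most $2$ by (5). Setting $g'=J^*Gg$ and $g''=g-g'$, we obtain
$$\partial_tF=\langle g',a^t\rangle+\langle g'',Q^t\rangle,\qquad\|g'\|\le4\varepsilon,\qquad\|g''\|\le2. \tag{8}$$
The sequences $g'$ and $g''$ depend on the fixed results, but not on $t$.

**Step 3: induction on time.** We claim that $\Gamma(y_s)\le4\sqrt\eta$ for all $s$. This is trivial for $s=0$. Suppose it holds for $s<T$. By Cauchy–Schwarz and (7),
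$$\langle g'',Q^t\rangle^2\le\|d^t\|^2\sum_sm_s(g''_s)^2(d^t_s)^2\le4\eta^2\sum_sm_s(g''_s)^2(d^t_s)^2.$$
Multiply by $h_t$ and sum over $t$. Since $\sum_th_t(d^t_s)^2=\Gamma(y_s)^2\le16\eta$, the result is at most $256\eta^3$. Together with (6) and (8), this gives
$$\Gamma(F)\le(4\varepsilon+16\eta)\sqrt\eta\le20\varepsilon\sqrt\eta,\qquad\Gamma(\theta\cdot U_T)\le(1+4\varepsilon+16\eta)\sqrt\eta\le2.8\sqrt\eta. \tag{9}$$
Taking $\theta=b_T/\sqrt2$ gives $\Gamma(y_T)\le2.8\sqrt{2\eta}\le4\sqrt\eta$, which closes the induction.

So (7) and (9) hold for every $T$ and every sequence of results. Since $\theta\cdot W_T=-(F-\mathbb E_*F)$, Lemma A.2 proves (b) and (c). ∎

We record two consequences. First, $\theta\cdot Z_t$ is conditionally a sum of independent centered terms bounded by $\sqrt2\eta$. Second, $I-P_tP_t^\top=\Pi-(P_t\Pi)(P_t\Pi)^\top$, because $P_t$ fixes constant vectors. Hence, in operator norm,
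$$\Big\|\tfrac2\eta\operatorname{Cov}_*Z_t-\Pi\Big\|\le\eta+\|P_t\Pi\|^2. \tag{10}$$

### A.3 Proof of Theorem 3.2

The vector $\mu_t$ depends only on $e_0,\dots,e_{t-1}$. By (3) and Theorem 3.1(b),
$$\mu_{t+1}=\mu_t-m_t\big(\psi_t(b_t\cdot\mu_t)+r_t\big)b_t,\qquad|r_t|\le\operatorname{Var}_*(b_t\cdot U_t)\le16\eta. \tag{11}$$

**Lemma A.4.** *Under Assumptions 1 and 2, for all $x\ge0$,*
$$\mathbb P\Big(\max_{t\le T}\|\mu_t\|_\infty>C\eta\sqrt\kappa\,(\log n+x)\Big)\le(T+1)e^{-x/\eta}.$$

*Proof.* Let $\gamma=c_0/(\eta\sqrt\kappa)$, with a small absolute constant $c_0\le1/2$. For a vector $\mu$ of sum zero, put
$$f_i=e^{\gamma\mu_i/2},\qquad g_i=e^{-\gamma\mu_i/2},\qquad\Phi=\log(|f|^2|g|^2)\ge\gamma\|\mu\|_\infty.$$

**Step 1: one game.** Let the pair be $(i,j)$, and let primes denote values after (11). The midpoint $z=(\mu_i+\mu_j)/2$ is unchanged. The gap $s=\mu_i-\mu_j$ becomes $s'=s-2m_t(\psi_t(s)+r_t)$. We claim that
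$$\cosh\frac{\gamma s'}2-\cosh\frac{\gamma s}2\le-\frac{m_t}2\Big(\cosh\frac{\gamma s}2-1\Big)+C_1m_t\gamma^2\eta^2.$$
If $|s|\ge64\eta$, then $(\psi_t(s)+r_t)/s\in[1/4,7/4]$. So $s'/s\in[0,1-m_t/2]$, and the claim follows from convexity. If $|s|<64\eta$, then $|s'-s|\le Cm_t\eta$. As $\gamma\eta\le1$, both the left side and $m_t(\cosh(\gamma s/2)-1)$ are then $O(m_t\gamma^2\eta^2)$.

Now use the identities
$$f_i^2+f_j^2=2e^{\gamma z}\cosh(\gamma s/2),\qquad(f_i-f_j)^2=2e^{\gamma z}(\cosh(\gamma s/2)-1),$$
their analogues for $g$, and $\log(1+u)\le u$. They give $\Phi'-\Phi\le-Y_1+Y_2$, where
$$Y_1=\frac{m_t}2\Big(\frac{(b_t\cdot f)^2}{|f|^2}+\frac{(b_t\cdot g)^2}{|g|^2}\Big),\qquad Y_2=C_1m_t\gamma^2\eta^2\Big(\frac{f_i^2+f_j^2}{|f|^2}+\frac{g_i^2+g_j^2}{|g|^2}\Big).$$
Both lie in $[0,\eta/2]$ if $c_0$ is small.

**Step 2: averaging over the pair.** Condition on the earlier pairs. For small $c_0$,
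$$\mathbb EY_2\le2C_1\gamma^2\eta^3D=2C_1c_0^2\eta\lambda\le\eta\lambda/32.$$
Suppose that $\Phi\ge\log(4n^2)$. Since $f\cdot g=n$, the angle between $f$ and $g$ is at least $60^\circ$. One of these positive vectors, say $f$, then makes an angle of at least $30^\circ$ with the all-ones vector. So $f^\top Hf\ge\lambda|f|^2/4$, and $\mathbb EY_1\ge\eta\lambda/8$. For $a,b\in[0,1/2]$ we have $e^{b-a}\le1-a/2+2b$. Hence $\mathbb Ee^{(\Phi'-\Phi)/\eta}\le1$.

Put $R_t=\exp((\Phi_t-\log(4n^2))/\eta)$. When $R_t\ge1$, its conditional mean does not increase. When $R_t<1$, we have $R_{t+1}\le e^{1/2}R_t\le R_t+1$. Thus $R_t+T-t$, for $t\le T$, is a nonnegative supermartingale with initial value at most $T+1$. The maximal inequality at level $e^{x/\eta}$ proves the lemma. ∎

*Proof of the theorem.* By Lemma A.1(i), it suffices to treat $X_0=\rho$. Take $\varepsilon=1/4$. Lemma A.4 with $x=1$ gives $\max_{t\le T}\|\mu_t\|_\infty\le r/2$, except with probability $(T+1)e^{-1/\eta}$. Theorem 3.1(b) gives $\max_{t\le T}\|U_t-\mu_t\|_\infty\le r/2$, except with probability $2nTe^{-cr^2/\eta}$. When both hold, $|b_t\cdot U_t|\le2r\le\varepsilon$ throughout, so $X_t-\rho=U_t$. This proves the first claim.

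For the second, choose a player who takes part in each game with probability at least $2/n$. Inside $[-R,R]^n$, each win raises this player's rating by at least $\eta\sigma(-2R)$. Hence $k=\lfloor2R/(\eta\sigma(-2R))\rfloor+1$ consecutive wins force an exit. Split this player's games into blocks of $k$. The blocks are independent and identically distributed, and each consists only of wins with probability at least $\sigma(-2M)^k$. Wald's identity bounds the mean exit time by $(kn/2)\,\sigma(-2M)^{-k}$. ∎

### A.4 Proof of Theorem 3.3

Take $\varepsilon=2r$, so that Elo and the clipped chain agree until time $\tau$. Put $E=r^2/\eta$, and note that $\log n\le\Lambda=o(E)$ and $E=o(1/\eta)$. Fix $\alpha\in(0,1/10)$. By Theorem 3.1(c), uniformly in $t$, $i$ and the schedule,
$$\mathbb P_*(|W_t(i)|>\alpha r)\le e^{-\omega E}\quad\text{for some }\omega\to\infty. \tag{12}$$

**Step 1: the lower bound.** Theorem 3.1(a) and Freedman's inequality give
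$$\mathbb P_*\big(|Z_t(i)|>(1-2\alpha)r\big)\le2e^{-(1-4\alpha-o(1))E}.$$
Take a union bound over $i$ and $t\le T=e^{(1-5\alpha)E}$, both here and in (12). Lemma A.4 gives $\max_{t\le T}\|\mu_t\|_\infty\le\alpha r$ with probability tending to one. Hence $\mathbb P(\tau\le T)\to0$.

**Step 2: the upper bound.** Let $t_1=\lceil2/(\eta^2\lambda)\rceil=e^{o(E)}$. By Lemma A.1(ii), (10) and Lemma A.4, with probability tending to one the schedule satisfies
$$\operatorname{Var}_*Z_{t_1}(1)=(1+o(1))\eta/2,\qquad\|\mu_{t_1}\|_\infty\le\alpha r.$$
Kolmogorov's bound at level $(1+3\alpha)r$, together with (12), gives
$$\mathbb P\big(U_{t_1}(1)>(1+\alpha)r\big)\ge e^{-((1+3\alpha)^2+o(1))E}.$$
Start a coupled clipped chain at any point of sum zero in $[-r,r]^n$. By Lemma A.1(ii), it is within $\alpha r$ of $U$ at time $t_1$, except with probability $n\alpha^{-2}e^{-1/\eta}$. So for large $n$, from every such point, the chain exits within $t_1$ games with probability at least $e^{-(1+7\alpha)E}$. The Markov property gives $\mathbb E\tau\le t_1e^{(1+7\alpha)E}$.

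Since $\alpha$ is arbitrary, the two steps and Markov's inequality prove both claims. ∎

### A.5 Proof of Theorem 3.4

We may assume $A\ge16$, and constants may depend on $A$. Take $\varepsilon=\eta^{1/4}$.

Let $B$ be the matrix with rows $b_k^\top$. The product $q_kh_k$ is a constant $w\asymp1/n$. Thus $H=wB^\top B$, $D=2w$ and $\lambda=2w(1-\cos(\pi/n))$. In particular $\kappa\asymp n^2$ and $\eta\lambda\ge cn^{-5}$.

Put $a=\eta w$, $G=BB^\top$ and $Q=I-aG$. The matrix $G$ is tridiagonal with entries $-1,2,-1$, and $\|Q\|=1-\eta\lambda$. Define
$$s_t=B\mu_t,\qquad f_t(k)=-\mathbb E_*N_k(b_k\cdot U_t).$$
Both depend only on the pairs before time $t$, and $\mu_{t+1}=\mu_t+m_t\,(f_t-s_t)(e_t)\,b_t$. Therefore
$$s_t=\sum_{j<t}Q^{t-1-j}(aGf_j+\chi_j), \tag{13}$$
where $\chi_j$ is $m_j\,(f_j-s_j)(e_j)\,Bb_j$ minus its mean over $e_j$.

**Step 1: a kernel bound.** Extend vectors on $\{1,\dots,n-1\}$ to odd $2n$-periodic sequences. Then $Q$ acts by convolution with $\nu=(a,1-2a,a)$, and $G$ acts as a negative second difference.

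The convolution powers $\nu^{*j}$ are symmetric and log-concave, hence unimodal. Their first differences therefore have $\ell^1$ norm
$$2\nu^{*j}(0)=\frac1\pi\int_{-\pi}^\pi\big(1-2a(1-\cos x)\big)^j\,dx\le\frac C{\sqrt{1+aj}}.$$
Split $\nu^{*j}$ into two nearly equal powers and put one difference on each. This gives
$$\|aGQ^j\|_{\infty\to\infty}\le\frac{Ca}{1+aj},\qquad\sum_{j\le n^A}\|aGQ^j\|_{\infty\to\infty}\le C\log n. \tag{14}$$

**Step 2: neighboring biases stay close.** Let $\ell=C_2\eta\log n$ with $C_2$ large, and stop at the first time that $\|s_t\|_\infty>\ell$. Before this time, (3) gives $\|f_j\|_\infty\le16\eta+\ell^2\le17\eta$. By (14), the $f_j$ contribute at most $\ell/2$ to (13).

Fix $t$ and a coordinate $k$. The stopped martingale part of (13) has increments bounded by $C\eta\ell$. Its total conditional variance is at most
$$C\eta\ell^2\sum_{i\ge0}(aG^2Q^{2i})_{kk}\le C\eta\ell^2,$$
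because $\sum_iax^2(1-ax)^{2i}\le x$ for $0\le x\le4$. By Freedman's inequality and a union bound, with probability tending to one it is at most
$$C\ell\sqrt{\eta\log n}=o(\eta)$$
for all $k$ and all $t\le n^A$. On this event the stopping time exceeds $n^A$.

**Step 3: identifying the bias.** By Lemma A.1, with probability tending to one, $\|P_j\Pi\|\le e^{-cn}$ for all $j\ge n^6/2$. Let $n^6/2\le j\le n^A$ and $y=b_k\cdot U_j$. Equation (10), Theorem 3.1 and Step 2 give
$$\mathbb E_*y^2=\eta(1+O(\varepsilon)),\qquad\mathbb E_*|y|^3\le C\eta^{3/2}.$$
Since $\sigma''(\delta)/\sigma'(\delta)=-\tanh(\delta/2)$, we have
$$\big|N_k(y)+\tfrac12\tanh(\delta_k/2)\,y^2\big|\le C|y|^3/\varepsilon.$$
This follows from Taylor's theorem for $|y|\le\varepsilon$, and from $|N_k(y)|\le y^2$ otherwise. Hence $\|f_j-\eta B\beta\|_\infty\le C\eta^{5/4}$.

Let $n^6\le t\le n^A$, and replace every $f_j$ in (13) by $\eta B\beta$. The times $j<n^6/2$ cause an error $O(e^{-cn})$, because $\|Q\|\le1-cn^{-5}$. By (14), the other times cause an error $O(\eta^{5/4}\log n)=o(\eta)$. Finally $\sum_{j<t}aGQ^j=I-Q^t$. So $\|s_t-\eta B\beta\|_\infty=o(\eta)$. Summing along the ladder gives
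$$\|\mu_t-\eta\beta\|_\infty=o(\eta n).$$

**Step 4: returning to Elo.** By Theorem 3.1(b), with probability tending to one, $\|U_t-\mu_t\|_\infty\le C\sqrt{\eta\log n}$ for all $t\le n^A$. With Step 2, this gives $\|BU_t\|_\infty=o(\varepsilon)$. Therefore Elo started at $\rho$ equals $\rho+U_t$ up to time $n^A$, and $\mathbb P(\mathcal E_{n^A})\to1$.

Lemma A.1(i) and (iii) transfer the estimate to $X_0=0$ for $t\ge n^6$. Lemma A.3 transfers it to a stationary law, since $n^6\le T_*\le n^{16}$ for large $n$. ∎

### A.6 Proof of Proposition 1

Choose $\varepsilon\to0$ so slowly that $\Delta=o(\varepsilon)$ and $\eta\Lambda=o(\varepsilon^2)$. Apply Theorem 3.2 with $r=\varepsilon/2$. With probability tending to one, Elo started at $\rho$ equals $\rho+U_t$ up to time $T_*$, and $\mathcal E_{T_*}$ holds. By Lemma A.3, it suffices to prove both claims for $U_{T_*}$.

Fix $\alpha>0$. Each of the following holds with probability tending to one:

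- $\|\mu_{T_*}\|_\infty\le C\Delta$, by Lemma A.4.
- $\|Z_{T_*}\|_\infty\le(1+\alpha)\sqrt{\eta\log n}$, by Theorem 3.1(a), Freedman's inequality and a union bound.
- $\|W_{T_*}\|_\infty\le\alpha\sqrt{\eta\log n}$, by Theorem 3.1(c) and a union bound.

This proves the first claim.

For the second, $\|\mu_{T_*}\|_\infty=o(\sqrt\eta)$ in probability, and each coordinate of $W_{T_*}$ has variance $o(\eta)$. By (10) and Lemma A.1(ii), the conditional covariance of the chosen coordinates of $Z_{T_*}/\sqrt{\eta/2}$ tends to the identity in probability. Their conditionally independent summands are $O(\sqrt\eta)$, so Lindeberg's theorem applies. ∎

### A.7 Proof of Proposition 2

The hypotheses imply $n,M\le T$ and $\eta\lambda T\to\infty$. Take $\varepsilon=1/4$ and $\mathcal E=\mathcal E_{2T}$. Theorem 3.2 gives $\mathbb P(\mathcal E)\to1$.

Let a bar denote the average over $t_0\le t<t_0+T$. By Lemma A.1,
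$$\mathbb E\big[|\bar X-\rho-\bar U|^2;\mathcal E\big]\le nM^2T^{-6}=o(\operatorname{tr}H^+/T).$$
It remains to bound $\bar U$.

**Step 1: the energy of the bias.** Squaring (11), and using (3) and $m_t\le1/80$, gives
$$|\mu_{t+1}|^2\le|\mu_t|^2-\tfrac12m_t(b_t\cdot\mu_t)^2+Cm_t\eta^2.$$
Taking expectations,
$$\mathbb E|\mu_{t+1}|^2\le\mathbb E|\mu_t|^2-\tfrac\eta2\,\mathbb E\,\mu_t^\top H\mu_t+C\eta^3nD.$$
Iterating this, and then summing it over the averaging window, yields
$$\mathbb E|\mu_t|^2\le C\eta^2n\kappa,\qquad\mathbb E\,\overline{\mu^\top H\mu}\le C\eta^2nD. \tag{15}$$
Integrating the tail in Lemma A.4 also gives $\mathbb E\|\mu_t\|_\infty^2\le C\Delta^2$ for $t\le2T$.

**Step 2: the decomposition.** Put
$$R_t=\sum_eq_eh_eN_e(b_e\cdot U_t)b_e,\qquad\chi_t=h_t\psi_t(b_t\cdot U_t)b_t-HU_t-R_t.$$
The $\chi_t$ are martingale differences. Summing the recursion for $U$ gives
$$\bar U=H^+\overline{\xi b}-H^+\bar\chi-H^+\bar R-\frac{H^+(U_{t_0+T}-U_{t_0})}{\eta T}.$$
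We bound the mean squares of the four terms.

The first equals $\operatorname{tr}(H^+HH^+)/T=\operatorname{tr}H^+/T$.

For the second, $\mathbb E\psi_e(b_e\cdot U_t)^2\le C(\eta+\Delta^2)$ and $\sum_eq_eh_e|H^+b_e|^2=\operatorname{tr}H^+$. So its mean square is at most $C(\eta+\Delta^2)\operatorname{tr}H^+/T$.

For the third, Cauchy–Schwarz gives
$$\lambda|H^+R_t|^2\le R_t^\top H^+R_t\le\sum_eq_eh_eN_e(b_e\cdot U_t)^2.$$
By (3), $|N_e(b_e\cdot U_t)|\le(b_e\cdot(U_t-\mu_t))^2+|b_e\cdot\mu_t|$. By Theorem 3.1(b), the first summand has second moment $O(\eta^2)$. Jensen's inequality and (15) then give $\mathbb E|H^+\bar R|^2\le C\eta^2n\kappa$.

For the fourth, Theorem 3.1(b) and (15) give
$$\mathbb E|H^+U_t|^2\le8\eta\operatorname{tr}H^+/\lambda+C\eta^2n\kappa/\lambda^2.$$
Since $\eta\lambda T\to\infty$, its mean square is $o(\operatorname{tr}H^+/T)+o(\eta^2n\kappa)$.

Minkowski's inequality completes the proof. ∎
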